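# Linear-size exogenous semivariance models for portfolio selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The semicovariance matrix depends on the portfolio at which it is evaluated, and no fixed matrix indexed by the assets can replace it. We determine how large a substitute that is independent of the portfolio has to be. For every sample of returns on $N$ assets and every $0<\varepsilon\le1/2$, some reweighting of $O(N\varepsilon^{-2}\log^2(1/\varepsilon))$ observations preserves the mean returns and reproduces the semivariance of all portfolios at all benchmarks. The error is at most $\varepsilon$ times the mean squared deviation from the benchmark. The bound needs no distributional assumption, does not depend on the sample length, and has no factor $\log N$. Thus the linear-size sparsification theorem for variance extends to semivariance. Conversely, for small $\varepsilon$ and $N\ge C\log(1/\varepsilon)$, any summary of this accuracy needs $N^2\varepsilon^{-2}$ bits in the worst case, up to powers of $\log(1/\varepsilon)$. Our model attains this order. The proof establishes existence and does not give a polynomial-time construction.

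**Keywords** Semivariance · Endogeneity · Scenario reduction · Sparsification · Portfolio optimization

**JEL Classification** G11 · C61

## 1 Introduction

Mean-variance analysis is convenient because one matrix, computed once, gives the risk of every portfolio. Semivariance, proposed by Markowitz (1959) for investors who regard only shortfalls as risk, lacks this property. The portfolio itself selects the periods that enter the semicovariance matrix.

Several authors have sought an exogenous replacement for that matrix (see Ballestero, 2005; Estrada, 2008; Cumova & Nawrocki, 2011). Ferrari et al. (2024) document the errors of these surrogates and instead smooth the indicator that selects the periods. Their estimator remains endogenous. Like the exact formulation of Markowitz et al. (1993), it uses all $T$ observations for each new portfolio. This leaves a basic question: how much of the sample must be retained in order to know the downside risk of every portfolio?

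For variance, $O(N/\varepsilon^2)$ reweighted observations suffice (Batson et al., 2012). For one-sided and other nonlinear losses, the available bounds come from random sampling and carry logarithmic factors in $N$ (see Woodruff & Yasuda, 2023; Jambulapati et al., 2024; Munteanu & Omlor, 2024). Independent sampling cannot avoid such a factor, even for variance. Linear size has recently been reached for the loss $|u|$ by Reis and Rothvoss (2026), and for the losses $|u|^p$, $0<p\le2$, in arXiv:2612.13781. These are the closest results known to us. They concern even losses, whereas semivariance differs from half the variance by a multiple of the odd function $u|u|$.

In this paper we prove that semivariance also has a model of linear size. For any sample, $O(N\varepsilon^{-2}\log^2(1/\varepsilon))$ reweighted observations approximate it for all portfolios and benchmarks, within $\varepsilon$ times the second moment about the benchmark. Hence an accurate exogenous matrix does exist once $O_\varepsilon(N)$ nonnegative auxiliary variables are allowed. For small $\varepsilon$ and $N\ge C\log(1/\varepsilon)$, we also show that no summary of any form improves on this size by more than a power of $\log(1/\varepsilon)$. In contrast, preserving the whole semicovariance matrix for every portfolio can require order $N^2$ observations.

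Section 2 states the main theorem and explains the proof. Section 3 derives consequences for portfolio selection and describes the reweighting. Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in Appendix A.

## 2 Methodology

### 2.1 Background and setup

Let $X_1,\dots,X_T\in\mathbb R^N$ be return vectors with probabilities $p_1,\dots,p_T$, for example $p_t=1/T$. Write $u_-=\min\{u,0\}$. For weights $w\in\mathbb R^N$ and a benchmark $b\in\mathbb R$, define

$$
\sigma^2_{s,p}(w,b)=\sum_t p_t\,(w^\top X_t-b)_-^2,\qquad
\sigma^2_{p}(w,b)=\sum_t p_t\,(w^\top X_t-b)^2 .
$$

When $b$ is the mean portfolio return, these are the usual semivariance and variance. Throughout, $c$ and $C$ denote positive universal constants whose values may change, and $\|\cdot\|$ is the Euclidean or operator norm.

With $\phi(u)=u|u|$ we have

$$
u_-^2=\tfrac12u^2-\tfrac12\phi(u). \tag{1}
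$$

For centered returns and $b=0$, a quadratic form in $w$ takes the same value at $w$ and $-w$. At one of these two points it therefore errs by at least $\frac12|\sum_tp_t\phi(w^\top X_t)|$, which is exactly the error of half the covariance matrix. A better uniform approximation requires a larger object than an $N\times N$ matrix.

### 2.2 The reduced semivariance

**Theorem 2.1** *Let $X_1,\dots,X_T\in\mathbb R^N$ be arbitrary, let $p$ be a probability vector, and let $0<\varepsilon\le1/2$. There is a probability vector $q$ with at most*

$$
C\,N\varepsilon^{-2}\log^2(1/\varepsilon)
$$

*nonzero entries, all in the support of $p$, such that $\sum_tq_tX_t=\sum_tp_tX_t$ and*

$$
\big|\sigma^2_{s,q}(w,b)-\sigma^2_{s,p}(w,b)\big|\le\varepsilon\,\sigma_p^2(w,b)
\qquad\text{for all }w\in\mathbb R^N,\ b\in\mathbb R. \tag{2}
$$

Adding (2) at $(w,b)$ and $(-w,-b)$ shows that variances are preserved within a factor $1\pm2\varepsilon$.

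The theorem extends to any return distribution with finite variance. Replace $X$ by its conditional mean on a finite partition, chosen so fine that each portfolio return changes in $L^2$ by at most $\varepsilon$ times its standard deviation. The theorem then gives (2) with $3\varepsilon$ in place of $\varepsilon$.

The right side of (2) cannot be replaced by $\varepsilon\sigma^2_{s,p}(w,b)$. Take $N=3$ and distinct $X_t$ on a circle in the plane $\mathbf 1^\top x=0$. Each observation is then the only shortfall for some fully invested portfolio and some benchmark, so none could be discarded.

The proof uses convex duality. A reweighting exists if the convex hull of the vectors $(\phi(w^\top X_t-b))_t$, suitably normalized, has small volume. To bound that volume, we encode a point of the hull in the characteristic function of a single random portfolio. A Gaussian portfolio does this for $u^2$. For $u|u|$ one would need a skewed stable law of index two, and none exists. We substitute a compound Poisson law whose jumps are split by resolution. The finest part is discarded, the middle part has controlled variance, and the coarse part is sparse enough to be stored by hashing.

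Several ingredients are borrowed:

- Sparsification by repeated partial coloring is due to Reis and Rothvoss (2020). Dual covering and coding arguments appear in Dadush et al. (2022) and Hopkins et al. (2022).
- Recovering moments from stable laws and characteristic functions follows Indyk (2006) and Pettie and Wang (2025).
- Variational decompositions across scales are used by van Handel (2018) and in arXiv:2612.13781.
- The coding step combines Maurey's random rounding (Pisier, 1981) with hashing in the manner of Charikar et al. (2004).

## 3 Optimal portfolio selection

Let $S$ be the support of $q$. The standard lifting of semivariance to a quadratic program (Markowitz et al., 1993) gives

$$
\sigma^2_{s,q}(w,b)=\min_{u\in\mathbb R_+^S}\ \sum_{t\in S}q_t\,(w^\top X_t-b-u_t)^2 .
$$

The sum is a quadratic form in $(w,b,u)$. Its positive semidefinite matrix has order $N+1+|S|$ and does not depend on the portfolio, the benchmark or the constraints.

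The same weights also approximate two related quantities. With $\Phi$ the standard normal cdf, the smoothed semivariance of Ferrari et al. (2024) is

$$
\mathrm{SSV}_p(w,b;\theta)=\sum_tp_t(w^\top X_t-b)^2\Big[1-\Phi\Big(\frac{w^\top X_t-b}{\theta}\Big)\Big].
$$

The cosemivariance of Hogan and Warren (1974), which underlies downside betas, is

$$
\mathrm{CSV}_p=\sum_tp_t(w'^\top X_t-b')(w^\top X_t-b)_- .
$$

**Proposition 3.1** *Let $q$ be as in Theorem 2.1.*

*(i) Let $\mathcal W$ be a set of pairs $(w,b)$ on which $\sigma_p^2\le\mu\,\sigma^2_{s,p}$, where $\mu\varepsilon<1$. At any minimizer of $\sigma^2_{s,q}$ over $\mathcal W$, the value of $\sigma^2_{s,p}$ is at most $\frac{1+\mu\varepsilon}{1-\mu\varepsilon}\inf_{\mathcal W}\sigma^2_{s,p}$.*

*(ii) For all $w,b$ and $\theta>0$, $\ |\mathrm{SSV}_q-\mathrm{SSV}_p|\le C\varepsilon\,(\sigma_p^2(w,b)+\theta^2)$.*

*(iii) For all $w,b,w',b'$, $\ |\mathrm{CSV}_q-\mathrm{CSV}_p|\le4\sqrt\varepsilon\,\sigma_p(w,b)\,\sigma_p(w',b')$.*

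For the mean benchmark, the hypothesis of (i) holds with $\mu=4\kappa$ if all portfolios in $\mathcal W$ have kurtosis at most $\kappa$. No convexity of $\mathcal W$ is needed.

### 3.1 Iteratively reweighted construction

The weights are obtained by repeating the following step. Put $\varepsilon_m=\sqrt{n/m}\,\log(m/n)$.

**Proposition 3.2** *Let $m\ge4n$. Let $\mathcal E,\mathcal H\subset\mathbb R^m$ be subspaces with $\dim\mathcal E\le n$ and $\operatorname{codim}\mathcal H\le n$. There is $s\in\mathcal H\cap[-1,1]^m$ with at least $m/4$ entries equal to $-1$ such that*

$$
\Big|\sum_{t=1}^m s_t\,(z_t)_-^2\Big|\le C\varepsilon_m\|z\|^2\qquad\text{for all }z\in\mathcal E .
$$

**Algorithm 1: Reduction of the sample**

0. *Initialization.* Set $q=p$, $n=N+1$ and $m_0=C_0n\varepsilon^{-2}\log^2(1/\varepsilon)$, with $C_0$ a large constant.
1. *Stopping rule.* Let $S$ be the support of $q$ and $m=|S|$. Stop if $m\le m_0$.
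2. *Choice of direction.* Take $s$ from Proposition 3.2 with
$$
\mathcal E=\{(\sqrt{q_t}(w^\top X_t-b))_{t\in S}:w\in\mathbb R^N,\ b\in\mathbb R\},\qquad
\mathcal H=\Big\{s:\sum_ts_tq_t=0,\ \sum_ts_tq_tX_t=0\Big\}.
$$
3. *Update.* Replace $q_t$ by $(1+s_t)q_t$ and return to Step 1.

There are $O(\log T)$ passes. We do not know how to carry out Step 2 in polynomial time.

## 4 Limits of exogenous summaries

Could a different kind of summary be much smaller? Let $\mathcal D_N$ be the set of finitely supported laws on $\mathbb R^N$ with mean zero and identity covariance. Suppose that each law in $\mathcal D_N$ is encoded as a bit string. From the string alone, a decoder must return $\sigma^2_s(w,0)$ within $\varepsilon\|w\|^2$ for every $w$ with $\mathbf 1^\top w=1$. Let $B(N,\varepsilon)$ be the least string length that permits this, with no limit on computation.

**Theorem 4.1** *If $\varepsilon\le c$ and $N\ge C\log(1/\varepsilon)$, then*

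$$
\frac{c\,N^2}{\varepsilon^2\log^4(1/\varepsilon)}\ \le\ B(N,\varepsilon)\ \le\ \frac{C\,N^2\log^3(1/\varepsilon)}{\varepsilon^2}.
$$

*Moreover, some law in $\mathcal D_N$ cannot be approximated as in (2) by any law with fewer than $cN\varepsilon^{-2}\log^{-5}(1/\varepsilon)$ atoms, wherever those atoms are placed.*

The lower bound adapts the Fourier argument that Li et al. (2021) use for $\ell_p$ norms.

The next result shows why the proof of Theorem 2.1 cannot proceed by approximating the endogenous matrix $\Sigma_{s,p}(w)=\sum_tp_tX_tX_t^\top I(w^\top X_t<0)$.

**Proposition 4.2** *For every even $N$ there is a centered, equally weighted sample, with covariance $\Sigma$, that has the following property. If a reweighting $q$ satisfies*

$$
-\tfrac14\Sigma\preceq\Sigma_{s,q}(w)-\Sigma_{s,p}(w)\preceq\tfrac14\Sigma
$$

*for all long-only portfolios $w$, then $q$ has at least $N^2/8$ nonzero entries.*

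## 5 Conclusions

At any fixed accuracy relative to the second moment, semivariance can be represented by a number of scenarios proportional to the number of assets. This holds for every sample and for all portfolios and benchmarks at once. For small $\varepsilon$ and $N\ge C\log(1/\varepsilon)$, no other summary saves more than a power of $\log(1/\varepsilon)$ in the worst case.

Three questions remain. The first is whether the weights can be found in polynomial time. The second is whether the factor $\log^2(1/\varepsilon)$ can be removed. The third is whether the term $\theta^2$ in Proposition 3.1(ii) is necessary.

## Appendix A: Proofs

We use the following published results.

- **Reverse Santaló inequality** (Bourgain & Milman, 1987). Every symmetric convex body $W\subset\mathbb R^m$ and its polar satisfy $\operatorname{vol}(W)\operatorname{vol}(W^\circ)\ge(c/m)^m$.
- **Partial coloring** (Reis & Rothvoss, 2023). For each $\alpha>0$ there is $C_\alpha$ with the following property. Let $K\subset\mathbb R^m$ be symmetric and convex, with standard Gaussian measure at least $e^{-\alpha m}$, and let $\mathcal H$ be a subspace of dimension at least $3m/4$. Then some $s\in C_\alpha K\cap\mathcal H\cap[-1,1]^m$ has at least $m/2$ entries equal to $\pm1$.

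We also use Gaussian concentration and the Sudakov–Fernique, Sudakov and Bennett inequalities (see Boucheron et al., 2013).

### Preliminary lemmas

Fix $\mathcal E\subset\mathbb R^m$ with $\dim\mathcal E\le n\le m/4$, and let $P$ be the orthogonal projection onto $\mathcal E$. Set

$$
\Delta=\lceil m/n\rceil,\qquad \eta=\Delta^{-1},\qquad H=\Delta^{16},\qquad L=\log(H/\eta)=17\log\Delta .
$$

Scalar functions act on vectors coordinatewise. Call a random vector $z\in\mathcal E$ *admissible* if it takes finitely many values and $\mathbb E\|z\|^2\le m$. Our goal is to cover the convex sets

$$
V_1=\{\mathbb E\,z^2: z\text{ admissible}\},\qquad V_2=\{\mathbb E\,\phi(z): z\text{ admissible}\}.
$$

**Lemma A.1** *Fix $\xi\in[0,1]^m$ and a set $\mathcal O\subset\mathbb R^m$ with $|\mathcal O|\le e^{Cn}$. Consider all vectors*

$$
\varphi=\big(\mathbb E\,e^{\mathrm i\xi_t(O_t+Y_t)}\big)_{t\le m},
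$$

*where $O\in\mathcal O$ and $Y\in\mathcal E$ have any joint law with $\mathbb E\|Y\|^2\le6m$. These vectors can be partitioned into $e^{C'm}$ sets of diameter at most $4\sqrt n$.*

*Proof.* Let $g$ be standard Gaussian in $\mathbb R^m$. For $k\ge0$, let $S_k$ be the positive part of

$$
\max_{o\in\mathcal O}\ \sup_{y\in\mathcal E,\ \|y\|\le2^k\sqrt m}\ \sum_tg_t\sin(\xi_t(o_t+y_t)).
$$

For fixed $o$, Sudakov–Fernique bounds the expected supremum by $2^k\sqrt{nm}$. The supremum is $\sqrt m$-Lipschitz in $g$. Concentration and a union bound over $\mathcal O$ give $\mathbb E S_k\le C2^k\sqrt{nm}$.

By Markov's inequality for $\|Y\|^2$, every $\varphi$ satisfies $\langle g,\operatorname{Im}\varphi\rangle\le24\sum_k4^{-k}S_k$. So the set of imaginary parts has Gaussian width at most $C\sqrt{nm}$. By Sudakov's inequality, $e^{Cm}$ balls of radius $\sqrt n$ cover it. The same argument applies to the real parts. ∎

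For $y\in\mathcal E$ and $h>0$, let $\Pi_hy$ be the point of $\mathcal E\cap[-h,h]^m$ nearest to $y$, and put $y^{[h]}=y-\Pi_hy$. Thus $\|y-y^{[h]}\|_\infty\le h$, and $y^{[h]}=0$ when $\|y\|_\infty\le h$. The Karush–Kuhn–Tucker conditions give a multiplier $c^h(y)\in\mathbb R^m$ with

$$
y^{[h]}=Pc^h(y),\qquad \langle c^h(y),\Pi_hy\rangle=h\|c^h(y)\|_1 .
$$

We take the multiplier of least Euclidean norm.

To an admissible $z$ we associate the measure $\nu$ on $\mathcal E\setminus\{0\}$ given by

$$
\int F\,d\nu=\mathbb E\Big[I(z\ne0)\int_0^\infty F(z/r)\,r\,dr\Big].
$$

Under $\nu$, the variable $|y_t|$ has density $(\mathbb Ez_t^2)\,u^{-3}$ on $(0,\infty)$.

**Lemma A.2** *For $0<h'<h$ and $0<\tau\le h$,*

$$
\int\|y^{[h']}-y^{[h]}\|^2d\nu\le m\log\frac h{h'},\qquad
\int\|c^h(y)\|_1\,d\nu\le\frac mh, \tag{A1}
$$

$$
\sum_t\nu\big(|y^{[h]}_t|>\tau\big)\le\frac{9m}{\tau^2}\Big(1+\log\frac{3h}\tau\Big). \tag{A2}
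$$

*Proof.* Let $J_y(h)=\|y^{[h]}\|^2$. Expanding the square gives

$$
\begin{aligned}
J_y(h')-J_y(h)&=\|y^{[h']}-y^{[h]}\|^2+2\langle c^h(y),\Pi_hy-\Pi_{h'}y\rangle\\
&\ge\|y^{[h']}-y^{[h]}\|^2+2(h-h')\|c^h(y)\|_1 .
\end{aligned}
$$

The function $J_z$ decreases from $\|z\|^2$ to $0$, and $J_{z/r}(h)=r^{-2}J_z(rh)$. Hence the $\nu$-integral of the left side is

$$
\mathbb E\int_0^\infty\big(J_z(rh')-J_z(rh)\big)\frac{dr}r=\mathbb E\|z\|^2\log\frac h{h'} .
$$

This proves the first bound in (A1). The choice $h'=h/2$ proves the second.

If $|y_t^{[h]}|>\tau$, then either $|y_t|>\tau/3$ or $|y_t^{[\tau/3]}-y_t^{[h]}|>\tau/3$. The density of $|y_t|$ and (A1) now give (A2). ∎

Let $(y_j)$ be a Poisson process with intensity $\nu/L$ restricted to $\{\|y\|_\infty>\eta\}$. This intensity is finite. Let $\Theta(u)=\operatorname{sgn}(u)\max\{|u|-3\eta,0\}$, and define

$$
O=\sum_j\Theta\big(y_j^{[H]}\big).
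$$

The vector $O$ need not lie in $\mathcal E$, but it has a short approximate description.

**Lemma A.3** *There is a set $\mathcal O\ni0$ with $|\mathcal O|\le e^{Cn}$, depending only on $\mathcal E$ and $n$, with the following property. For every admissible $z$, the Poisson process can be coupled with a random $\hat O\in\mathcal O$ so that*

$$
\sum_t\mathbb E\min\{1,|\hat O_t-O_t|\}\le Cn .
$$

*Proof.* For $i\ge0$ put

$$
h_i=256^iH,\qquad \tau_i=h_i^{-1/4},\qquad B_i=h_i^4,\qquad d_i(y)=y^{[h_i]}-y^{[h_{i+1}]}.
$$

Note that $\tau_{i+1}=\tau_i/4$. Give each Poisson point an independent uniform label in $[0,1)$. At level $i$, divide $[0,1)$ into $B_i$ equal intervals, called buckets. These partitions are nested.

*Encoding.* Let $C_i$ be the $m\times B_i$ matrix whose column $I$ is the sum of $c^{h_i}(y_j)-c^{h_{i+1}}(y_j)$ over the points in bucket $I$, minus the expectation of that sum. With $\|\cdot\|_1$ the entrywise norm, (A1) gives $\mathbb E\|C_i\|_1\le4m/h_i$.

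Round each entry at random, without bias, to a neighboring integer. The result $\tilde C_i$ satisfies

$$
\mathbb E\|\tilde C_i\|_1\le4m/h_i,\qquad \mathbb E\|P(\tilde C_i-C_i)\|_F^2\le4m/h_i . \tag{A3}
$$

Call an integer array $(\tilde C_i)_{i\ge0}$ *short* if $\sum_i\sqrt{h_i}\,\|\tilde C_i\|_1\le m$. Our random array is short with probability at least $1-5/\sqrt H$. The number of short arrays is at most

$$
e^{m/\Delta}\prod_i\Big(\sum_{k\in\mathbb Z}e^{-\sqrt{h_i}|k|/\Delta}\Big)^{mB_i}
\le\exp\Big(n+4m\sum_ih_i^4e^{-h_i^{7/16}}\Big)\le e^{Cn},
$$

because $\Delta\le h_i^{1/16}$ and $m/H\le n$.

*Decoding.* Take a short array and a row $t$, and let $W_i(I)=(P\tilde C_i)_{tI}$. These numbers vanish for large $i$, and we set $M_i=0$ at such levels. Working downward in $i$, define

$$
G_i(I)=W_i(I)+\sum_{I'\subset I}M_{i+1}(I'),\qquad
M_i(I)=\begin{cases}G_i(I),&|G_i(I)|>14\tau_i,\\0,&\text{otherwise},\end{cases}
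$$

where $I'$ runs over buckets of level $i+1$. Output $\hat O_t=\sum_I\Theta(M_0(I))$. If the array is not short, output $\hat O=0$. Let $\mathcal O$ be the set of possible outputs.

*Good rows.* Fix $t$. Call a point $y$ *large at level $i$* if $|y^{[h_i]}_t|>\tau_i$. Call it *active at level $i$* if it is large at level $i$ or $i+1$. An inactive point has $|d_i(y)_t|\le2\tau_i$. Set

$$
\rho_{it}=\nu(\text{active at level }i)+\tau_i^{-2}\int d_i(y)_t^2\,d\nu .
$$

By Lemma A.2, $\sum_t\rho_{it}\le Cmh_i$. Call row $t$ *good* if, at every level $i$, we have $\rho_{it}\le\sqrt{B_i}$ and every bucket $I$ satisfies:

1. $I$ contains at most one active point.
2. The sum of $d_i(y_j)_t$ over inactive points in $I$ is within $4\tau_i$ of its expectation.
3. $|(P(\tilde C_i-C_i))_{tI}|\le\tau_i$.

At level $i$, condition 1 fails somewhere with probability at most $\rho_{it}^2/B_i$. Bennett's inequality bounds the probability that a centered Poisson sum, with jumps at most $a$ and variance $v$, exceeds $2a$ in absolute value by $2(ev/2a^2)^2$. Taking $a=2\tau_i$ and summing over buckets, condition 2 also fails with probability at most $\rho_{it}^2/B_i$.

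So the probability that condition 1, condition 2 or the bound on $\rho_{it}$ fails is at most $2\rho_{it}/\sqrt{B_i}$. Condition 3 is controlled by (A3) and Markov's inequality. The expected number of rows that are not good is therefore at most

$$
\sum_i\Big(\frac{Cm}{h_i}+\frac{4m}{h_i\tau_i^2}\Big)\le\frac{Cm}{\sqrt H}.
$$

*Accuracy on a good row.* Suppose that the array is short and $t$ is good. By Cauchy–Schwarz, the expected contribution of active points to a bucket is at most $\tau_i\rho_{it}/B_i\le\tau_i$ in absolute value. Hence $W_i(I)$ is within $6\tau_i$ of $d_i(y)_t$ if $I$ contains an active point $y$, and within $6\tau_i$ of zero otherwise.

We claim that $M_i(I)=0$ if $I$ contains no point large at level $i$, and that otherwise

$$
|M_i(I)-y_t^{[h_i]}|\le28\tau_i
$$

for the unique such point $y$. This is clear for large $i$. Assume it at level $i+1$.

If $I$ has no active point, then $|G_i(I)|\le6\tau_i$ and $M_i(I)=0$. If $I$ has an active point $y$, then $\sum_{I'\subset I}M_{i+1}(I')$ is within $28\tau_{i+1}=7\tau_i$ of $y_t^{[h_{i+1}]}$. Thus $|G_i(I)-y_t^{[h_i]}|\le13\tau_i$. If $y$ is not large at level $i$, this forces $M_i(I)=0$. If it is large, thresholding adds an error of at most $14\tau_i$. The claim follows.

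Since $28\tau_0=28\Delta^{-4}\le\eta$ and $\Theta$ is 1-Lipschitz,

$$
|\hat O_t-O_t|\le28\Delta^{-4}\,\#\{j:|(y_j^{[H]})_t|>\eta\}.
$$

By (A2), the expected right sides sum over $t$ to at most $Cm\Delta^{-2}$. Rows that are not good and arrays that are not short add at most $Cm/\sqrt H$ to the sum in the lemma. The total is at most $Cn$. ∎

**Lemma A.4** *Each of $V_1$ and $V_2$ can be covered by $e^{Cm}$ translates of $[-\varepsilon_m,\varepsilon_m]^m$.*

*Proof.* We first treat $v=\mathbb E\phi(z)\in V_2$. Define

$$
\omega(y)=y^{[\eta]}-y^{[H]}\in\mathcal E,\qquad \tilde y=\omega(y)+\Theta(y^{[H]}),
$$

$$
D_t=1+\Big\lfloor\mathbb Ez_t^2+\frac1L\int\omega_t^2\,d\nu\Big\rfloor,\qquad \xi_t=D_t^{-1/2}.
$$

By (A1), $\sum_tD_t\le3m$. There are at most $2^{3m}$ possible vectors $D$, and each has $\prod_tD_t\le3^m$.

*The characteristic function.* Let $U^1,U^2,U^3$ be independent copies of $\sum_j\tilde y_j$, and put

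$$
\varphi_t=\mathbb E\exp\{\mathrm i\xi_t(U^1+U^2-2U^3)_t\}.
$$

The part of $U^1+U^2-2U^3$ formed from $\omega$ lies in $\mathcal E$ and has mean zero. By (A1), its expected squared norm is at most $6m$. Apply Lemma A.3 to the three remaining parts. It follows that $\varphi$ is within $C\sqrt n$ of a vector considered in Lemma A.1, with the set $\mathcal O+\mathcal O-2\mathcal O$.

Since $\tilde y=0$ when $\|y\|_\infty\le\eta$, the compound Poisson formula gives $\varphi_t=e^{-R_t+\mathrm iA_t}$, where

$$
0\le R_t\le\frac CL\int\min\{\xi_t^2\tilde y_t^2,1\}\,d\nu,\qquad
A_t=\frac1L\int\psi(\xi_t\tilde y_t)\,d\nu,\qquad \psi(u)=2\sin u-\sin2u .
$$

We have $|\psi(u)|\le|u|^3$ and $|\psi'(u)|\le C\min\{u^2,1\}$. Also $\int_0^\infty\psi(u)u^{-3}du=\pi/2$, so

$$
\int\psi(\xi_ty_t)\,d\nu=\frac\pi2\,\frac{v_t}{D_t}. \tag{A4}
$$

*Reading $v_t$ from the phase.* Fix a row with $D_t\le\Delta$, so that $\xi_t\ge\eta$. The density of $|y_t|$ and the definition of $D_t$ give

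$$
\int_{|y_t|>\eta}\min\{\xi_t^2y_t^2,1\}\,d\nu\le L,\qquad
\int_{|y_t|\le\eta}|\xi_ty_t|^3\,d\nu\le\eta,\qquad
\xi_t^2\int\omega_t^2\,d\nu\le L . \tag{A5}
$$

We always have $|\tilde y_t-y_t|\le4\eta$. There are two cases.

- If $|y_t|>\eta$, then $|\tilde y_t|\le5|y_t|$, and $|\psi(\xi_t\tilde y_t)-\psi(\xi_ty_t)|\le C\eta\min\{\xi_t^2y_t^2,1\}$.
- If $|y_t|\le\eta$, then $|\tilde y_t|\le5\min\{\eta,|\omega_t|\}$. Indeed, either $\tilde y_t=\omega_t$, or $|y_t^{[H]}|>3\eta$. In the latter case $|y_t^{[\eta]}|\le2\eta$ forces $|\omega_t|>\eta$.

Combining these bounds with (A4) and (A5) gives

$$
R_t\le C,\qquad \Big|A_t-\frac{\pi v_t}{2LD_t}\Big|\le C\eta .
$$

Moreover, $|v_t|/D_t\le1$. So if $v,v'\in V_2$ have the same $D$, then on these rows

$$
\frac{|v_t-v_t'|}{D_t}\le CL\big(|\varphi_t-\varphi_t'|+\eta\big).
$$

At most $3n$ rows have $D_t>\Delta$, and on them the left side is at most $2$.

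*Covering.* Classify the points of $V_2$ by $D$ and by the cell of Lemma A.1. There are $e^{Cm}$ classes. Writing $D$ also for the diagonal matrix, any two points of a class satisfy

$$
\|D^{-1}(v-v')\|\le CL\sqrt n\le C\varepsilon_m\sqrt m .
$$

A ball of this radius is covered by $e^{Cm}$ translates of $[-\varepsilon_m,\varepsilon_m]^m$. The image of each cube under $D$ is covered by $\prod_tD_t\le3^m$ such cubes. This proves the claim for $V_2$.

For $v=\mathbb Ez^2\in V_1$, take $D_t=1+\lfloor v_t\rfloor$, $\xi_t=D_t^{-1/2}$ and $O=0$. Let $Y\in\mathcal E$ be centered Gaussian with covariance $\mathbb Ezz^\top$. Then $\varphi_t=e^{-v_t/(2D_t)}$ with $0\le v_t/D_t\le1$. Hence $|v_t-v_t'|/D_t\le C|\varphi_t-\varphi'_t|$ for points with the same $D$, and the same covering applies. ∎

### Proof of Proposition 3.2

Let $\mathbb B_1$ be the unit ball of $\ell_1^m$, and let $W$ be the closure of

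$$
V_1-V_1+V_2+\varepsilon_mm\,\mathbb B_1 .
$$

This is a symmetric convex body. By Lemma A.4, it is covered by $e^{Cm}$ translates of $4\varepsilon_mm\,\mathbb B_1$. Since $\operatorname{vol}(m\mathbb B_1)\le(2e)^m$, we get $\operatorname{vol}(W)\le(C\varepsilon_m)^m$.

The body $K=\varepsilon_mm\,W^\circ$ lies in $[-1,1]^m$. By the reverse Santaló inequality, $\operatorname{vol}(K)\ge c^m$. Its Gaussian measure is thus at least $(2\pi e)^{-m/2}c^m$.

The partial coloring theorem gives $s\in CK\cap\mathcal H\cap[-1,1]^m$ with at least $m/2$ entries $\pm1$. After a change of sign if needed, at least $m/4$ entries equal $-1$.

If $z\in\mathcal E$ and $\|z\|^2=m$, then $\pm z^2$ and $\pm\phi(z)$ belong to $W$. So $|\langle s,z^2\rangle|$ and $|\langle s,\phi(z)\rangle|$ are at most $C\varepsilon_mm$. Identity (1) and homogeneity complete the proof. ∎

### Proof of Theorem 2.1

Run Algorithm 1. Each pass preserves nonnegativity, total mass and the mean vector, and removes at least a quarter of the support. A pass with support size $m$ changes $\sigma^2_{s,q}(w,b)$ by at most $\delta_m\sigma_q^2(w,b)$, where $\delta_m=C\varepsilon_m$. Applying this also to $(-w,-b)$ shows that $\sigma_q^2$ grows by a factor of at most $1+2\delta_m$.

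The support sizes decrease geometrically and exceed $m_0$. Hence, for $C_0$ large enough,

$$
\sum_{\text{passes}}\delta_m\le C\sqrt{n/m_0}\,\log(m_0/n)\le\varepsilon/2 .
$$

It follows that $\sigma_q^2\le e^\varepsilon\sigma_p^2\le2\sigma_p^2$ throughout. Summing the errors gives (2). ∎

### Proof of Proposition 3.1

(i) On $\mathcal W$, (2) gives $(1-\mu\varepsilon)\sigma^2_{s,p}\le\sigma^2_{s,q}\le(1+\mu\varepsilon)\sigma^2_{s,p}$, which implies the claim. For the remark on kurtosis, a centered $Y$ satisfies $\mathbb EY_-^2\ge(\mathbb E|Y|)^2/4$, and Hölder's inequality gives $(\mathbb E|Y|)^2\ge\mathbb EY^2/\kappa$.

(ii) Let $f(u)=u^2(1-\Phi(u))$. Three integrations by parts give

$$
\theta^2f(y/\theta)=-\frac12\int f'''(u)\,(y-\theta u)_-^2\,du .
$$

Apply (2) at each benchmark $b+\theta u$, and use $\int(1+u^2)|f'''(u)|\,du<\infty$.

(iii) By homogeneity, assume $\sigma_p(w,b)=\sigma_p(w',b')=1$. The degenerate cases are trivial. Use

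$$
0\le(y+\lambda y')_-^2-y_-^2-2\lambda y_-y'\le\lambda^2y'^2
$$

under both $p$ and $q$, with $0<\lambda\le1$. Apply (2) at $(w,b)$ and at $(w+\lambda w',b+\lambda b')$. This gives $2\lambda|\mathrm{CSV}_q-\mathrm{CSV}_p|\le5\varepsilon+2\lambda^2$. Take $\lambda=\sqrt\varepsilon$. ∎

### Proof of Theorem 4.1

*Upper bound.* Suppose that a law with $m$ atoms approximates a law in $\mathcal D_N$ as in (2). Let $A$ be the $m\times N$ matrix with rows $\sqrt{q_t}X_t^\top$. Then $\|A\|^2\le2$ and $\sigma^2_{s,q}(w,0)=\|(Aw)_-\|^2$.

The set $\{\|A\|^2\le2\}$ has an $\varepsilon/4$-net of size $(C/\varepsilon)^{mN}$ in operator norm. Replacing $A$ by a net point adds an error of at most $\varepsilon\|w\|^2$. So if $m$ atoms suffice for every law in $\mathcal D_N$, then

$$
B(N,2\varepsilon)\le CmN\log(1/\varepsilon). \tag{A6}
$$

With Theorem 2.1, this proves the upper bound. With the lower bound below, it also proves the last assertion of the theorem.

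*A family of laws.* Let $k=2r+1\ge5$ be an odd integer of order $\log(1/\varepsilon)$, chosen below. Reserve $d=\lceil N/2\rceil$ shared coordinates. From the others, form $J=\lfloor(N-d)/k\rfloor\ge cN/k$ blocks of $k$ coordinates.

For each block $j$ and each $g\in\{\pm1\}^k$, choose $\xi_{jg}=\xi_{j,-g}\in\{\pm d^{-1/2}\}^d$. These choices form a matrix $\Xi$ with $M=J2^{k-1}$ free rows. Let $a_{jg}$ equal $2^{-k/2}g$ in block $j$, equal $2^{-k/2}\xi_{jg}$ in the shared coordinates, and vanish elsewhere.

By the standard norm bound for random sign matrices, at least half of the $2^{Md}$ choices have $\|\Xi\|^2\le C(M+d)/d$. We keep only these. They satisfy $\sum a_{jg}a_{jg}^\top\preceq C_1I$ for a universal $C_1$.

Put mass $1/(6M)$ at each $\lambda a_{jg}$ and mass $1/(12M)$ at each $-2\lambda a_{jg}$, where $\lambda^2=2M/C_1$. This part has mass $1/2$, mean zero and second moment matrix $C_1^{-1}\sum a_{jg}a_{jg}^\top$. Distribute the remaining mass symmetrically on finitely many points so that the covariance becomes $I$. By (1), the resulting law has

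$$
\sigma_s^2(w,0)=\frac{\|w\|^2}2+\frac{F_\Xi(w)}{6C_1},\qquad F_\Xi(w)=\sum_{j,g}\phi(a_{jg}^\top w).
$$

If $\Xi$ and $\Xi'$ receive the same string, then $|F_\Xi(w)-F_{\Xi'}(w)|\le C\varepsilon\|w\|^2$ whenever $\mathbf 1^\top w=1$. Homogeneity, oddness and continuity extend this to all $w$.

*Recovering $\Xi$.* Let $w$ equal $u\in\{\pm1\}^k$ in block $j$, equal a unit vector $v$ in the shared coordinates, and vanish elsewhere. Since $|g^\top u|\ge1\ge|\xi_{jg}^\top v|$,

$$
\phi(g^\top u+\xi_{jg}^\top v)=\operatorname{sgn}(g^\top u)\,(g^\top u+\xi_{jg}^\top v)^2 .
$$

Averaging over uniform $g$ removes the terms that are odd in $g$. Therefore

$$
F_\Xi(w)=2v^\top\mathbb E_g\big[|g^\top u|\,\xi_{jg}\big]+(\text{a term independent of }u).
$$

Put $\delta_{jg}=\xi_{jg}-\xi'_{jg}$. Subtracting the average over $u$ and maximizing over $v$ shows that $\mathbb E_g[|g^\top u|\delta_{jg}]$ is within $Ck\varepsilon$ of its average over $u$.

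This function of $u$ is the convolution of $\delta_{j\cdot}$ with $f(g)=|g_1+\dots+g_k|$ on the cube. For an odd integer $s$,

$$
\mathbb E\big[g_1g_2\,|g_1+g_2+s|\big]=\tfrac12I(|s|=1)=\mathbb P(s+g_0=0),
$$

where $g_0$ is an extra random sign. Fourier inversion of the last event shows that, for $|S|=2\ell+2$,

$$
|\hat f(S)|=\frac1{2\pi}\int_0^{2\pi}\sin^{2\ell}\vartheta\,\cos^{2r-2\ell}\vartheta\,d\vartheta
\ \ge\ \frac1{2\pi}\int_0^{2\pi}|\sin\vartheta\cos\vartheta|^r\,d\vartheta\ \ge\ \frac{c\,2^{-r}}{\sqrt r}.
$$

The first inequality follows by exchanging sine and cosine and applying the arithmetic–geometric mean inequality. Since $\delta_{jg}$ is even in $g$, only even sets $S$ occur in its expansion. Parseval's identity gives

$$
\mathbb E_g\|\delta_{jg}-\mathbb E_g\delta_{jg}\|^2\le Ck^32^k\varepsilon^2 .
$$

Choose $k$ as the largest odd integer for which the right side is at most $1/10$.

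*Counting.* The entries of $\delta_{jg}$ lie in $\{0,\pm2/\sqrt d\}$. Round each entry of $\mathbb E_g\delta_{jg}$ to this set. For all but a tenth of the $Md$ free entries, $\delta_{jg}$ equals the rounded value.

Given $\Xi$, the number of possible $\Xi'$ is therefore at most

$$
3^{Jd}\sum_{i\le Md/10}\binom{Md}{i}\le2^{0.6Md},
$$

where we used $M\ge16J$. At least $2^{0.4Md-1}$ strings are needed. Finally,

$$
Md\ge cN^22^k/k\ge cN^2\varepsilon^{-2}k^{-4},
$$

which proves the lower bound. ∎

### Proof of Proposition 4.2

Let $N=2d$, and take the $2d^2$ observations $\pm(e_i+e_{d+j})$, $1\le i,j\le d$. Then $\Sigma_{ii}=1/d$. Fix $i\le d$, and let $S_i$ be the set of $j$ for which $q$ retains at least one of $\pm(e_i+e_{d+j})$.

If $|S_i|<d$, let $w$ be equally weighted on the assets $d+j$ with $j\notin S_i$. Then

$$
\Sigma_{s,q}(w)_{ii}=0,\qquad \Sigma_{s,p}(w)_{ii}=\frac{d-|S_i|}{2d^2}.
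$$

The hypothesis forces $|S_i|\ge d/2$. Summing over $i$ gives at least $d^2/2=N^2/8$ retained observations. ∎
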